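\documentclass[pre,aps,onecolumn,floatfix]{revtex4-1}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{The cost of perfect coordination in the co-action minority game:\\ time versus wasted payoff}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the co-action minority game, $2N+1$ agents who follow a common strategy and see only the attendance record can reach a cyclic state, in which each wins $N$ times in every $2N+1$ days. We determine the least expected total payoff $W^*$ that must be wasted on the way, if the agents are to finish in mean time $T$ and at most $s$ of them may change restaurant per day in the final state. The cycle proposed by Rajpal and Dhar has $s=2$. For $2\le s\ll N$ and $T\gg N\sqrt s$, we prove that $W^*\sim\sqrt{N/\pi}+N^2/(2T)$. For every $s$, and every $T$ exceeding a constant multiple of $N/s+\ln N$, we show that $W^*$ is within constant factors of $\sqrt N+\min(N^2/T,N/\sqrt s)$. The lower bounds hold for all common strategies, with unlimited memory. The strategy of Rajpal and Dhar wastes a payoff of order $N^2$. We reduce this to order $N$ at the same asymptotic speed, and show that no smaller order is possible at that speed.
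\end{abstract}

\maketitle

\section{Introduction}

The Minority Game of Challet and Zhang~\cite{cz} is a standard model of agents who compete for a limited resource without talking to each other. Every day, $2N+1$ agents choose between two restaurants, and those in the less crowded one win. There is room for $N$ winners, and a population is judged by how far it falls short of this number. We call the shortfall the \emph{waste}. In the co-action version of the game~\cite{sd}, the agents are rational and may use any mixed strategy. The waste can be brought to zero in about $\log\log N$ days~\cite{dsc}, but if the agents then stay where they are, the same people win for ever.

Rajpal and Dhar~\cite{rd} argued that patient agents will aim for a cyclic state, in which nothing is wasted and the wins are shared equally. They singled out one such state, in which at most two agents change restaurant on any day, and gave a strategy that reaches it in about $N/\ln2$ days. They left open whether their strategy is the best possible. Their reason for seeking a short transient is that payoff is lost during it. The loss itself was not calculated.

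This leads to the question studied here: how much payoff must be given up to reach a cyclic state in a given time? Let $W^*$ be the least expected total waste of a common strategy that reaches, in mean time at most $T$, a cyclic state with at most $s$ changes of restaurant per day. We prove that
\begin{equation}
W^*=[1+o(1)]\left[\sqrt{\frac N\pi}+\frac{N^2}{2T}\right]
\qquad\text{for } 2\le s\ll N,\quad T\gg N\sqrt s .
\label{eq:law}
\end{equation}
The first term is the cost of the first day. The second is the cost of hurrying. Thus minimizing the time and minimizing the lost payoff are conflicting aims. For shorter times, down to order $N/s+\ln N$, we show that $W^*$ levels off at order $N/\sqrt s$. In particular, with $s=2$ and $T$ of order $N$, the least waste is of order $N$. The strategy of~\cite{rd} wastes at least $[1/8-o(1)]N^2$.

The cost of breaking symmetry by repeated play has been studied in game theory~\cite{ch,bhaskar,kpr}. The closest results that we know of, however, concern stations sharing a communication channel with costly collisions. Biswas, Chakraborty and Young~\cite{bcy} use the fact that attempts made at a small rate $\epsilon$ succeed at a rate of order $\epsilon$, and collide at a rate of order $\epsilon^2$. Our strategy for Eq.~(\ref{eq:law}) rests on the same fact. The trade-offs proved in~\cite{bcy,by} are for algorithms in which all active stations, or all stations of the same age, transmit with the same probability.

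Those arguments do not extend to our problem. Agents with different pasts may act differently, and an agent who has been identified can move alone with no risk of collision. Moreover, the exact attendance is announced. A day on which $k$ agents toss coins can split many groups at once, at a cost of only about $\sqrt k$. Such counts are known to be powerful in coin weighing~\cite{er} and in channel access~\cite{pippenger}. The main task is to show that a few expensive days cannot prepare the ground for many free ones.

We do this by giving the agents random colours, which play no part in the game, and following the entropy of the attendance of each colour. Entropy bounds for separating random users go back to Pippenger~\cite{pippenger} and Hajek~\cite{hajek}, and we also use the rectangle property of communication protocols~\cite{kn}. The additional ingredient is a conditional entropy that cannot grow on a day with no risk of waste, together with a bound on its growth that has the sharp constant.

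In Section~\ref{sec:model}, we set up the model and state the results. In Section~\ref{sec:cycles}, we count the agents who must move in a cyclic state. Section~\ref{sec:upper} describes the strategies, and Section~\ref{sec:lower} proves the matching lower bounds. Section~\ref{sec:summary} contains a summary and some open questions.

\section{Definition of the Model}
\label{sec:model}

There are $n=2N+1$ agents, with $N\ge2$. On each day $t\ge1$, every agent goes to restaurant A or B, and the number $a_t$ who chose A is announced. Those in the minority get payoff $1$, and the others get $0$. The number of winners is $N-\Delta_t$, where
\begin{equation}
\Delta_t=\dist(a_t,\{N,N+1\})=\left|a_t-N-\tfrac12\right|-\tfrac12
\end{equation}
is the waste on day $t$. An agent \emph{shifts} on day $t$ if her choice differs from that of day $t-1$. By convention, everyone is in A on day $0$.

Each agent has a private random seed, which contains all the random numbers she will ever use. The seeds are independent and identically distributed. A \emph{strategy} gives an agent's choice on day $t$ as a measurable function of her seed and of $a_1,\dots,a_{t-1}$. This allows her to use all her own earlier choices. As in~\cite{rd}, all agents follow the same strategy, which may depend on $N$. We do not study incentives to deviate from it.

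The play is in a \emph{cyclic state} after day $\tau$ if each agent wins exactly $N$ times in any $n$ consecutive days later than $\tau$. Summing over the agents shows that $\Delta_t=0$ for $t>\tau$. We call the state \emph{$s$-quiet} if at most $s$ agents shift on each day $t\ge\tau+2$. No limit is placed on the number of shifts before this.

A strategy reaches such a state in mean time at most $T$ if there is a stopping time $\tau$ of the attendance record, with $\E\tau\le T$, after which the play is almost surely in an $s$-quiet cyclic state. Thus the agents know when they have finished, again as in~\cite{rd}. The state reached may be random. We define
\begin{equation}
W^*(N,T,s)=\inf\ \E\sum_{t\ge1}\Delta_t ,
\end{equation}
where the infimum is over all such strategies, and is infinite if there is none. Throughout, $c$ and $C$ denote positive absolute constants, whose values may change from line to line.

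\begin{theorem}
\label{thm:sharp}
Let $N\to\infty$, with $s/N\to0$ and $T/(N\sqrt s)\to\infty$. If $s\ge2$, then $W^*(N,T,s)$ is given by Eq.~(\ref{eq:law}). If $s=1$, the same formula holds with $2N^2/T$ in place of $N^2/(2T)$.
\end{theorem}

\begin{theorem}
\label{thm:order}
Put $\Lambda=\sqrt N+\min(N^2/T,\,N/\sqrt s)$. For $1\le s\le n$ and $T\ge C(N/s+\ln N)$,
\begin{equation}
c\Lambda\le W^*(N,T,s)\le C\Lambda .
\end{equation}
The lower bound holds for every $T>0$.
\end{theorem}

The condition on $T$ excludes little. We shall see that no strategy exists at all if $T<c(N/s+\ln N)/\ln N$.

\section{Cyclic States with Few Shifts}
\label{sec:cycles}

In the cycle of Rajpal and Dhar, $N$ agents always go to A. The others carry IDs $1,\dots,N+1$, and agent $r$ goes to A on day $2r-1$ of each period, and to B otherwise. This state is $2$-quiet.

There is also a $1$-quiet state, which we call the \emph{round robin}. Give the agents IDs $1,\dots,n$, and start with the odd ones in B and the even ones in A. On day $t$, let the agent with ID congruent to $t$ modulo $n$ shift. She always leaves the majority restaurant, and makes the other one the majority. So she loses on the day before her shift and on the day of her shift, and otherwise wins and loses alternately. This gives her $N$ wins in every $n$ days.

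The lower bounds use only the following property of cyclic states.

\begin{lemma}
\label{lem:movers}
In a cyclic state after day $\tau$, at least $N+1$ agents shift during days $\tau+2,\dots,\tau+n+1$. If the state is $1$-quiet, all $n$ agents do so.
\end{lemma}

\begin{proof}
If one agent stays in A for $n$ days and another stays in B, their wins add up to $n$, and not to $2N$. So the agents who do not shift are all in the same restaurant. They win together on some day, and hence there are at most $N$ of them.

Comparing two successive stretches of $n$ days shows that the winners on days $\tau+1$ and $\tau+n+1$ are the same. The choices on these two days are therefore either all equal or all opposite. In the first case, at least $N+1$ agents shift at least twice each in $n$ days. This is impossible in a $1$-quiet state. In the second case, every agent shifts.
\end{proof}

\section{Coordination Strategies with Small Waste}
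\label{sec:upper}

\subsection{The first day and the first stage}

Under any strategy, $a_1$ has a binomial distribution $\mathrm{Bin}(n,p)$ for some $p$. The derivative of $\E\Delta_1$ with respect to $p$ is $n[\Prob(X>N)-\Prob(X<N)]$, where $X\sim\mathrm{Bin}(2N,p)$. This has the sign of $p-1/2$. Hence fair coins are best, and every strategy has
\begin{equation}
\E\Delta_1\ge w_*:=\frac n2\binom{2N}{N}4^{-N}-\frac12=\sqrt{\frac N\pi}+O(1).
\label{eq:first}
\end{equation}
Since $w_*>0$ for each $N$, we also have $w_*\ge c\sqrt n$.

All our strategies begin with the first stage of~\cite{rd}; see also~\cite{dsc}. The agents toss fair coins on day $1$. After a day with waste $\Delta>0$, each agent in the majority shifts with probability $\Delta/(N+1+\Delta)$. The stage ends on the first day with no waste.

The number $X$ who shift has mean $\Delta$ and variance at most $\Delta$, and the next waste is at most $|X-\Delta|$. Its mean is therefore at most $\sqrt\Delta$. For $\Delta=1$, we have the better bound $\E|X-1|=2\Prob(X=0)\le2/e$. So the mean is also at most $3\Delta/4$ in all cases. It follows that the mean waste of this stage on day $t\ge2$ is at most $(3/4)^{t-2}\sqrt{w_*}$. The same quantity bounds the probability that the stage continues after day $t$. Thus the stage has mean length $T_1=O(\ln N)$, and mean total waste at most $w_*+4\sqrt{w_*}$.

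At its end, the $N$ winners take A as their \emph{home}, and form the A-team. The other $N+1$ agents form the B-team, with home B. From now on, an agent goes to her home restaurant on any day on which she has no other instruction. An agent who goes to the other restaurant is said to \emph{cross}.

\subsection{Identifying the agents one at a time}
\label{sec:slow}

Fix $0<\epsilon\le1/2$. Suppose that $k\ge2$ members of the B-team have no ID. Each of them crosses with probability $\epsilon/k$. If exactly one crosses, she takes the next ID. Otherwise nothing changes. The last agent takes the last ID without a trial.

If $X$ agents cross, the waste is $\max(X-1,0)\le\binom X2$. On each day,
\begin{equation}
\Prob(X=1)=\epsilon(1-\epsilon/k)^{k-1}\ge\epsilon(1-\epsilon),
\qquad \E\binom X2\le\frac{\epsilon^2}{2}.
\end{equation}
After $m=N$ successes, the agents can start the cycle of Rajpal and Dhar. To reach the round robin, they repeat the procedure on the A-team, with one identified member of the B-team sitting in A. The attendance is then $N+1-X$, and the same bounds hold. In this case, at most $m=2N$ successes are needed in all.

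For $T\ge4m+T_1$, choose $\epsilon$ so that $\epsilon(1-\epsilon)=m/(T-T_1)$. The mean number of days after the first stage is then at most $T-T_1$, and each has conditional mean waste at most $\epsilon^2/2$. Therefore
\begin{equation}
W^*(N,T,s)\le w_*+4\sqrt{w_*}+\frac{m^2}{2(1-\epsilon)^2(T-T_1)},
\label{eq:slow}
\end{equation}
with $m=N$ for $s\ge2$ and $m=2N$ for $s=1$. If $T/N\to\infty$, then $\epsilon\to0$. This proves the upper bounds in Theorem~\ref{thm:sharp}.

\subsection{Forming groups}
\label{sec:groups}

When many agents may shift together, they need not be told apart. By a \emph{group} we mean a nonempty set of agents whose size is public, and whose members know that they belong to it. A list of disjoint groups, of sizes $g_1,g_2,\dots$, is \emph{complete} if $g_k\le1+g_1+\dots+g_{k-1}$ for every $k$. By induction, every integer between $0$ and the total size is then the size of a union of groups from the list~\cite{brown}. The agents choose such unions by a fixed public rule.

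\begin{lemma}
\label{lem:groups}
For any integer $1\le b\le N+1$, each team can be divided into a complete list of groups of size at most $b$, in mean time $O(N/b+\ln N)$ and with mean waste $O(N/\sqrt b)$.
\end{lemma}

\begin{proof}
Among the teams not yet fully divided, take the one with fewer agents in groups, breaking ties in favour of A. Suppose it has $u$ agents in groups and $R$ others, and put $\ell=\min(b,u+1)$. If $R\le\ell$, these $R$ agents form its last group, which takes no time.

Otherwise, each of the $R$ agents crosses with probability $p=\ell/(2R)\le1/2$. On the same day, a union of groups from the other team, of total size $\lfloor\ell/2\rfloor$, crosses as a counterweight. It exists because $\lfloor\ell/2\rfloor\le\min(u,N)$. The attendance reveals the number $X$ who crossed at random. They become the next group if $\ell/4\le X\le\ell$. If not, the trial is repeated. The lists clearly remain complete.

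The variable $X$ has mean $\ell/2$ and variance at most $\ell/2$. For $\ell\ge16$, Chebyshev's inequality shows that a trial succeeds with probability at least $1/2$. For $\ell<16$, we use
\[
\Prob(X=\ell)\ge(Rp/\ell)^\ell(1-p)^R\ge2^{-\ell}4^{-pR}=4^{-\ell}.
\]
So each group needs $O(1)$ trials on average. The waste in a trial is at most $|X-\lfloor\ell/2\rfloor|$, whose mean is at most $2\sqrt\ell$.

While $u+1<b$, each success multiplies $u+1$ by at least $5/4$. There are $O(\ln N)$ such successes, and their values of $\sqrt\ell$ add up to $O(\sqrt b)$. Each later success has $\ell=b$ and uses at least $b/4$ agents, so there are $O(N/b)$ of these. Since $\sqrt b=O(N/\sqrt b)$, the lemma follows.
\end{proof}

We now build a cyclic state from these groups. Call the shortest initial part of the B-team's list with total size at least $b$ the \emph{core}. Its size is less than $2b$. For $0\le r\le N+1$, form a set $D_r$ of exactly $r$ agents as follows. Take the longest initial run of the groups outside the core whose total size is at most $r$, and make up the deficit from the core. This is possible, since the deficit is less than $b$ if some outside group is unused, and is at most the size of the core otherwise. Then $D_0$ is empty and $D_{N+1}$ is the whole team.

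Put $D_r^+=D_r\setminus D_{r-1}$ and $D_r^-=D_{r-1}\setminus D_r$. The sets $D_{r-1}$ and $D_r$ differ only within the core and at most one other group. Hence
\begin{equation}
|D_r^+|=|D_r^-|+1,\qquad |D_r^+|+|D_r^-|\le3b .
\end{equation}
Let $E_r$ be a union of groups from the A-team, with $|E_r|=|D_r^-|$. Note that $D_{N+1}^-$ and $E_{N+1}$ are empty. The following schedule is repeated with period $n$.
\begin{itemize}
\item On day $2r-1$, for $1\le r\le N+1$, the sets $D_r^+$ and $E_r$ cross. There are $N+1$ agents in A, and B wins.
\item On day $2r$, for $1\le r\le N$, the sets $D_r^-$ and $E_r$ cross. There are $N$ agents in A, and A wins.
\end{itemize}

A member of the A-team who stayed at home would win $N$ times. Membership of $E_r$ gains her one win and loses her another, so her total is $N$. A member of the B-team who stayed at home would win $N+1$ times. She loses a win each time she enters the sequence of sets $D_r$, and gains one each time she leaves it. She enters once more often than she leaves, so her total is also $N$. At most $3b$ agents are away from home on any day. We thus have a $6b$-quiet cyclic state.

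For $s\ge6$, take $b=\lfloor s/6\rfloor$. For $s<6$, take $b=1$, which identifies every agent, and use the round robin. Including the first stage, the mean time is $O(N/s+\ln N)$ and the mean waste is $O(N/\sqrt s)$. If $T\ge CN$, Eq.~(\ref{eq:slow}) gives the further bound $O(\sqrt N+N^2/T)$. If $T<CN$, then $N/\sqrt s=O(N^2/T)$. This proves the upper bound in Theorem~\ref{thm:order}.

\subsection{Comparison with the strategy of Rajpal and Dhar}

In the second stage of~\cite{rd}, the B-team is split recursively by fair coin tosses until only single agents remain. The smaller part of each split is treated first, and all other agents repeat their last choice while they wait.

With probability $1/2-o(1)$, the number $j$ who move to A in the first toss satisfies $(N+1)/2<j\le N/2+N^{2/3}$. These agents then wait in A while the other $N+1-j$ are separated. This takes at least $N-j$ days, each with waste at least $j-1$. So the mean waste is at least $[1/8-o(1)]N^2$. It is $O(N^2)$, since the mean time is $O(N)$.

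A counterweight removes most of this loss. First apply Lemma~\ref{lem:groups} with $b=N+1$, which takes $O(\ln N)$ days and wastes $O(\sqrt N)$ on average. Then carry out the recursive splitting, but let the waiting agents stay at home, and let $\lfloor k/2\rfloor$ members of the A-team cross whenever $k$ agents toss coins. If $J$ of the $k$ go to A, the waste is at most $|J-k/2|$, with mean at most $\sqrt k/2$.

To add up these costs, let $\Psi$ be the sum of the square roots of the sizes of the current parts. We have $\sqrt x+\sqrt{1-x}-1\ge x(1-x)$ on $[0,1]$. So a toss by $k\ge2$ agents increases $\Psi$ by at least $J(k-J)k^{-3/2}$, whose mean is at least $\sqrt k/8$. Since $\Psi\le N+1$, the mean total waste in the tosses is at most $4(N+1)$.

The modified strategy therefore wastes $O(N)$, and takes only $O(\ln N)$ more days on average. By Theorem~\ref{thm:order}, no strategy that reaches a $2$-quiet state in mean time $O(N)$ has waste of smaller order.

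\section{Least Waste Needed to Reach a Cyclic State}
\label{sec:lower}

The lower bounds follow from an inequality that makes no reference to cyclic states.

\begin{theorem}
\label{thm:ineq}
Consider any strategy, any integer $s\ge1$, and any stopping time $\sigma\ge1$ of the attendance record with finite mean. Let $M$ be the number of agents who shift on at least one day $t\le\sigma$ on which at most $s$ agents shift. Put $W=\E\sum_{t\le\sigma}\Delta_t$ and $w_1=\E\Delta_1$. Then, for $0<\delta\le1$,
\begin{equation}
\E M\le(1+\delta)\sqrt{2\,\E\sigma\,(W-w_1)}+C\sqrt{s/\delta}\;W .
\label{eq:main}
\end{equation}
\end{theorem}

The idea is as follows. Suppose that the attendance is a sum of independent contributions. If it is sure to be $N$ or $N+1$, at most one contribution can be random. The sum of any two contributions then determines both. We first make this observation quantitative, and then use colours to produce the independent contributions.

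\subsection{An entropy bound for a single day}

Entropies are measured in bits, and $h$ is the binary entropy function. We use the known inequality $h(x)\le2\sqrt{x(1-x)}$ for $0\le x\le1$~\cite{lin}, and the elementary bound $h(x)\le Cx^{3/4}$. All random variables in this subsection take finitely many integer values.

\begin{lemma}
\label{lem:pair}
Let $Y_1,Y_2$ be independent, with $p_i=\Prob(Y_i\ne0)$ and $\mu_i=\E|Y_i|$. Then
\begin{equation}
H(Y_1\mid Y_1+Y_2)\le2\sqrt{p_1p_2}+h(p_1p_2)+p_1\mu_2+p_2\mu_1 .
\label{eq:pair}
\end{equation}
\end{lemma}

\begin{proof}
We may assume $p_1p_2>0$. Let $\eta$ be the indicator that both variables are nonzero. The left side is at most $h(p_1p_2)+H(Y_1\mid Y_1+Y_2,\eta)$.

If $\eta=0$ and the sum is zero, both variables vanish. If $\eta=0$ and the sum is $z\ne0$, the pair is $(z,0)$ or $(0,z)$. These outcomes have probabilities $x_z\le\Prob(Y_1=z)$ and $y_z\le\Prob(Y_2=z)$. So the event $\eta=0$ contributes
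\[
\sum_{z\ne0}(x_z+y_z)\,h\!\left(\frac{x_z}{x_z+y_z}\right)\le2\sum_{z\ne0}\sqrt{x_zy_z}\le2\sqrt{p_1p_2}.
\]

The weights $2^{-|z|-1}$ add up to $1$ over $z\neq0$. By Gibbs' inequality, the entropy of $Y_1$ given $\eta=1$ is at most $\E(|Y_1|+1\mid Y_1\ne0)\le2\mu_1/p_1$. So the event $\eta=1$ contributes at most $2p_2\mu_1$. Given the sum, $Y_1$ and $Y_2$ determine each other, so this contribution is also at most $2p_1\mu_2$. We take the average of the two bounds.
\end{proof}

\begin{lemma}
\label{lem:spread}
Let $Y_1,\dots,Y_K$ be independent, with $K\ge2$, and suppose that $0$ is a median of each. Define $p_i$ and $\mu_i$ as above. Let $I$ be a set of two adjacent integers, and put
\[
w=\E\dist\Big(\sum_iY_i,\,I\Big),\qquad Q=\sum_{i<j}p_ip_j .
\]
(a) We always have $\sum_i\mu_i\le\sqrt{3K}\,(2w+1)$.

\noindent(b) If $w\le1/512$, then $\sum_ip_i\le1$, $\mu_i\le p_i+w$ for each $i$, and $Q\le(1+C\sqrt w)\,w$.
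\end{lemma}

\begin{proof}
(a) Let $Z_i=Y_i-Y_i'$, where the $Y_i'$ are independent copies. A median minimizes the mean absolute deviation, so $\E|Z_i|\ge\mu_i$. The mean distance of $\sum Y_i$ from the midpoint of $I$ is $w+1/2$, so $\E|\sum Z_i|\le2w+1$. The $Z_i$ are independent and symmetric. Khintchine's inequality states that $\E|\sum\pm z_i|\ge(\sum z_i^2/3)^{1/2}$ for independent fair signs. Together with the convexity of the Euclidean norm, it gives
\[
\sqrt3\,(2w+1)\ge\E\Big(\sum_iZ_i^2\Big)^{1/2}\ge\Big(\sum_i\mu_i^2\Big)^{1/2}\ge K^{-1/2}\sum_i\mu_i .
\]

(b) For a set $J$ of indices, write $S_J=\sum_{i\in J}Y_i$. Fixing the other variables at their most favourable values, we obtain a set $I_J$ of two adjacent integers with
\begin{equation}
\Prob(S_J\notin I_J)\le\E\dist(S_J,I_J)\le w .
\label{eq:sub}
\end{equation}

First take $J=\{i\}$. The set $I_{\{i\}}$ has probability greater than $1/2$, so it contains the median $0$. Its other point $y_i=\pm1$ has probability at most $1/2$. Hence $p_i\le1/2+w$. Also, $\mu_i-p_i=\E\max(|Y_i|-1,0)\le w$.

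Order the variables so that $p_1\ge p_2\ge\cdots$. We claim that $p_2\le1/8$. Otherwise, for $i=1,2$, each of the values $0$ and $y_i$ has probability at least $1/8-w$. The four combinations give at least three different sums. Then Eq.~(\ref{eq:sub}) gives $w\ge(1/8-w)^2$, which is false.

Now take $J=\{1,\dots,k\}$, and put
\[
\theta_k=p_2+\dots+p_k,\qquad R_k=\sum_{2\le i<j\le k}p_ip_j,\qquad Q_k=p_1\theta_k+R_k .
\]
Suppose that $\theta_k\le1/4$. The probability that all $k$ variables vanish is $P_0=\prod_{i\le k}(1-p_i)\ge\frac34(\frac12-w)>w$. So $0\in I_J$. Reversing all signs if necessary, we may assume that $I_J=\{0,1\}$.

Write $\rho_i=p_i/(1-p_i)=\alpha_i+\beta_i$, where $\alpha_i=\Prob(Y_i=1)/(1-p_i)$. The sum $S_J$ lies outside $I_J$ if exactly one variable is nonzero and it differs from $1$. It also does so if exactly two are nonzero and both equal $1$. Thus, with all indices running over $J$,
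\[
P_0\Big(\sum_i\beta_i+\sum_{i<j}\alpha_i\alpha_j\Big)\le w .
\]
We have $\sum_{i<j}\rho_i\rho_j\le\sum_{i<j}\alpha_i\alpha_j+(\sum\rho_i)(\sum\beta_i)$. Further, $\rho_1\le(1+2w)/(1-2w)\le1+5w$, and the other $\rho_i$ add up to at most $2\theta_k$. Hence
\[
P_0\sum_{i<j}\rho_i\rho_j\le(1+5w+2\theta_k)\,w .
\]
On the other hand, $P_0\rho_i\rho_j=p_ip_j\prod_{l\ne i,j}(1-p_l)$. So the left side is at least $(1-\theta_k)(Q_k-p_1R_k)$. Since $p_1R_k\le p_1\theta_k^2\le\theta_kQ_k$, we get
\begin{equation}
(1-\theta_k)^2Q_k\le(1+5w+2\theta_k)\,w .
\label{eq:Q}
\end{equation}
In particular, $Q_k\le4w$. It follows that $\theta_k^2\le2R_k+p_1\theta_k\le2Q_k\le8w$.

We have shown that $\theta_k\le1/4$ implies $\theta_k\le\sqrt{8w}\le1/8$. As $p_{k+1}\le1/8$, this in turn implies $\theta_{k+1}\le1/4$. Starting from $\theta_1=0$, we conclude that $\theta_K\le\sqrt{8w}$. Thus $\sum p_i\le1$, and Eq.~(\ref{eq:Q}) with $k=K$ gives the bound on $Q=Q_K$.
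\end{proof}

\begin{lemma}
\label{lem:day}
Let $Y_1,\dots,Y_K$ be independent, with $K\ge2$, and let $w=\E\dist(\sum Y_i,\{N,N+1\})$. Then
\begin{equation}
\Phi:=\frac1{K-1}\sum_{i<j}H(Y_i\mid Y_i+Y_j)\le\Big(1+\frac2K\Big)\sqrt{2w}+C\sqrt K\,w .
\end{equation}
\end{lemma}

\begin{proof}
Subtract an integer median from each variable. This leaves $\Phi$ unchanged, and Lemma~\ref{lem:spread} applies with the same $w$.

Suppose that $w>1/512$. Since $h(x)\le2\sqrt x$ and $p_i\le\min(1,\mu_i)$, Eq.~(\ref{eq:pair}) bounds the term for the pair $i,j$ by $3(\mu_i+\mu_j)$. Hence $\Phi\le3\sum\mu_i\le C\sqrt K\,w$, by part (a).

Suppose that $w\le1/512$. We add the terms of Eq.~(\ref{eq:pair}) over the $L=K(K-1)/2$ pairs, and use part (b). By the Cauchy--Schwarz inequality, the first terms contribute at most
\[
\frac{2\sqrt{LQ}}{K-1}=\sqrt{\frac{2QK}{K-1}}\le\Big(1+\frac1K\Big)\sqrt{2w}+Cw
\]
to $\Phi$. By the concavity of $x^{3/4}$, the second terms contribute at most
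\[
\frac{CL^{1/4}Q^{3/4}}{K-1}\le\frac{Cw^{3/4}}{\sqrt K}\le\frac{\sqrt{2w}}K+Cw ,
\]
where the last step is the inequality of arithmetic and geometric means. The remaining terms contribute $(K-1)^{-1}\sum_{i\ne j}p_i\mu_j\le2Q+w\sum p_i\le Cw$.
\end{proof}

\subsection{Colouring the agents}

We now prove Theorem~\ref{thm:ineq}. By monotone convergence, we may assume that $\sigma\le t_0$ for a fixed $t_0$. Put $K=\lceil6s/\delta\rceil$. Give each agent one of $K$ colours, uniformly at random, independently of the other colours and of the seeds. The agents know nothing of these colours.

For $0\le t\le\sigma$, let $F_t$ be the vector that lists how many agents of each colour are in A on day $t$. In particular, $F_0$ lists the sizes of the colour classes. Let $G_t$ be obtained from $F_t$ by replacing its first two entries by their sum. For $t>\sigma$, let both be a blank symbol. We estimate
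\begin{equation}
\mathcal D=H(F_0,\dots,F_{t_0}\mid G_0,\dots,G_{t_0})
\end{equation}
from below and from above.

\emph{Lower bound.} Call an agent \emph{marked} if her colour is $1$ or $2$. Condition on the choices of all agents up to day $t_0$, on the set of marked agents, and on the colours of the unmarked agents. These data determine every $G_t$, so conditioning on them can only reduce the entropy. Given these data, the colours of the marked agents are independent fair bits.

For each agent counted by $M$, consider the first day on which she is one of at most $s$ agents who shift. Call her \emph{exposed} if she is marked, and none of the others who shift on that day is marked. An exposed agent has colour $1$ exactly when the first entry of $F_t$ changes on that day. So the sequence $F_t$ reveals one independent fair bit for each exposed agent. Since the colours are independent of the play,
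\begin{equation}
\mathcal D\ge\frac2K\Big(1-\frac2K\Big)^{s-1}\E M\ge\frac2K\Big(1-\frac\delta3\Big)\E M .
\label{eq:Dlow}
\end{equation}

\emph{Upper bound.} The chain rule gives
\begin{equation}
\mathcal D\le\sum_{t=0}^{t_0}d_t,\qquad d_t=H(F_t\mid G_t,F_0,\dots,F_{t-1}).
\end{equation}
The mean number of marked agents is $2n/K$. So $d_0\le\log_2(1+2n/K)\le2\sqrt{2n/K}$. By Eq.~(\ref{eq:first}),
\begin{equation}
\frac K2\,d_0\le\sqrt{2nK}\le C\sqrt K\,w_1 .
\label{eq:d0}
\end{equation}

Let $t\ge1$, and fix a value $\varphi$ of $(F_0,\dots,F_{t-1})$ that has positive probability. It determines whether $\sigma\ge t$. If $\sigma<t$, it contributes nothing to $d_t$. If $\sigma\ge t$, we claim that the entries $Y_1,\dots,Y_K$ of $F_t$ are independent given $\varphi$.

To see this, first fix also a colouring with the class sizes prescribed by $\varphi$. The value $\varphi$ determines $a_1,\dots,a_{t-1}$. Insert these numbers into the strategy. The choice of an agent on each of the days $1,\dots,t$ becomes a fixed function of her own seed. By induction on the day, the history $\varphi$ occurs if and only if, for each colour and each day before $t$, these functions send the prescribed number of agents of that colour to A. This is an intersection of $K$ events that involve disjoint sets of seeds. So the seeds of different colour classes remain independent, and hence so do the $Y_i$. Finally, the seeds are identically distributed and all agents use the same functions. The resulting product law is therefore the same for every colouring with the prescribed class sizes. Averaging over these colourings proves the claim.

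On the event $\sigma\ge t$, let $\Phi_t$ be the quantity in Lemma~\ref{lem:day} for this conditional law. Since $\sum Y_i=a_t$, the corresponding value of $w$ is $v_t=\E(\Delta_t\mid F_0,\dots,F_{t-1})$. Put $\Phi_t=v_t=0$ if $\sigma<t$.

Now $d_t$ is the average over $\varphi$ of $H(Y_1\mid Y_1+Y_2)$, computed with the conditional law. By the symmetry between colours, every other pair of colours gives the same average. Therefore
\begin{equation}
\frac K2\,d_t=\E\Phi_t\le\Big(1+\frac\delta3\Big)\E\sqrt{2v_t}+C\sqrt K\,\E v_t .
\label{eq:dt}
\end{equation}
For $t=1$, we have $v_1=w_1\ge c$, so the right side is at most $C\sqrt K\,w_1$. For the other days, $\sum_{t\ge2}\E v_t=W-w_1$, and the Cauchy--Schwarz inequality gives
\[
\sum_{t\ge2}\E\sqrt{2v_t}\le\Big(\sum_{t\ge2}\Prob(\sigma\ge t)\Big)^{1/2}\Big(2\sum_{t\ge2}\E v_t\Big)^{1/2}\le\sqrt{2\,\E\sigma\,(W-w_1)} .
\]
Combining Eqs.~(\ref{eq:Dlow})--(\ref{eq:dt}), we obtain
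\[
\Big(1-\frac\delta3\Big)\E M\le\Big(1+\frac\delta3\Big)\sqrt{2\,\E\sigma\,(W-w_1)}+C\sqrt K\,W .
\]
As $(1+\delta/3)/(1-\delta/3)\le1+\delta$, this proves Theorem~\ref{thm:ineq}.

\subsection{Application to cyclic states}

Consider a strategy that reaches an $s$-quiet cyclic state after day $\tau$, with $\E\tau\le T$. Apply Theorem~\ref{thm:ineq} with $\sigma=\tau+n+1$. Then $W$ is the mean total waste of the strategy. By Lemma~\ref{lem:movers}, $M\ge M_0$, where $M_0=N+1$ for $s\ge2$, and $M_0=2N+1$ for $s=1$.

Take $\delta=1$. One of the two terms on the right of Eq.~(\ref{eq:main}) must be at least $N/2$. Hence
\[
W\ge c\min\Big(\frac{N^2}{T+n+1},\frac N{\sqrt s}\Big)\ge c\min\Big(\frac{N^2}T,\frac N{\sqrt s}\Big).
\]
We also have $W\ge w_*\ge c\sqrt N$. This completes the proof of Theorem~\ref{thm:order}.

Next, assume the hypotheses of Theorem~\ref{thm:sharp}. We need only consider strategies with $W\le\sqrt N+3N^2/T$, as the others already satisfy the claimed lower bound. For these, $\sqrt s\,W=o(N)$. Also, $T+n+1=[1+o(1)]T$. For each fixed $\delta$, Eq.~(\ref{eq:main}) gives
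\[
W-w_1\ge\frac{1-o(1)}{(1+\delta)^2}\,\frac{M_0^2}{2T}.
\]
Since $\delta$ is arbitrary and $w_1\ge w_*$, this completes the proof of Theorem~\ref{thm:sharp}.

Finally, we justify the remark after Theorem~\ref{thm:order}. Take $\delta=1$, so that $K=6s$. The event $\tau<t$ is determined by $F_0,\dots,F_{t-1}$, and on it $v_t=0$, so that $\Phi_t=0$. Thus $d_t\le\Prob(\tau\ge t)\log_2(n+1)$ for all $t\ge0$. Equation~(\ref{eq:Dlow}) now gives $(T+1)\log_2(n+1)\ge2N/(9s)$. Moreover, $T\ge1$, because the first day has positive mean waste. Together these imply $T\ge c(N/s+\ln N)/\ln N$.

\section{Summary and Concluding Remarks}
\label{sec:summary}

We have found how much payoff agents with a common strategy must waste to reach a cyclic state with at most $s$ shifts per day. There are two competing methods. Identifying the agents one at a time costs of order $N^2/T$, and sorting them into groups costs of order $N/\sqrt s$. Whenever $T\ge C(N/s+\ln N)$, the cheaper of the two is optimal up to a constant factor, among all strategies and all such states. For $s\ll N$ and $T\gg N\sqrt s$, the first is optimal with the exact constant. Its $1/T$ dependence resembles that of the least dissipation in a slow thermodynamic process~\cite{sb}, although we have made no use of this analogy.

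These results also bear on the time horizon that makes coordination worthwhile. Random play wastes about $\sqrt{N/\pi}$ per day. It needs of order $N^{3/2}$ days to lose as much as the strategy of~\cite{rd} loses in its transient. With the counterweight of Section~\ref{sec:upper}, the corresponding number of days is only of order $\sqrt N$.

The benefit of patience comes from the fact that two values of the attendance, $N$ and $N+1$, are both efficient. One agent can therefore step forward at no cost, and waste arises only when two do so together. Theorem~\ref{thm:ineq} shows that, in the range of Theorem~\ref{thm:sharp}, no more elaborate use of the attendance record improves on this to leading order.

We have not determined the leading constant of $W^*$ outside that range. For example, for $s=2$ and $T=\lambda N$, it would be interesting to know whether $W^*/N$ has a limit, and to find it as a function of $\lambda$. Theorem~\ref{thm:sharp} shows that such a function must behave as $1/(2\lambda)$ for large $\lambda$. It also remains open whether Eq.~(\ref{eq:law}) can be attained by a strategy from which no agent gains by deviating during the transient.

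\end{document}
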